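# The Exact Feasibility Threshold for Prescribed Performance and Input Constraints under Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies tracking under a fixed performance constraint and a fixed input constraint, for single-input systems of arbitrary order in canonical form. The control coefficient is unknown but has a positive lower bound. The matched uncertainty may vary in time and grows at most linearly in the state. Feasibility is shown to be decided by a threshold, which is a convex function of the initial state. If the input authority left after the disturbance exceeds the threshold, a continuous, static, approximation-free feedback meets both constraints for every plant in the class. If the authority is below it, no causal controller does so. Under a checkable condition, the threshold is obtained by optimizing a single trajectory, and a low-complexity feedback around that trajectory suffices. For nonincreasing constraints centred at zero, a closed formula gives the threshold up to a constant factor, also for time-invariant plants. For an example of Mishra and Jagtap, the certified input bound falls from 5.81 to 0.961, while 0.960 is infeasible for the uncertainty class considered.

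## I. INTRODUCTION

Funnel control [2] and prescribed performance control [3] keep the tracking error of an uncertain system inside a bound chosen in advance. An actuator, however, delivers only a limited input. A prescribed performance constraint (PPC) and a prescribed input constraint (PIC) can therefore be incompatible, and a designer needs to know when this happens.

One group of methods resolves the conflict by widening the PPC or modifying the reference during saturation [4]–[6]. A second group keeps the PPC and imposes a sufficient feasibility condition. Such conditions are known for relative degree one [7], relative degree two [8], arbitrary relative degree [9], and funnels learned from data [10]. Mishra and Jagtap [1] gave an explicit inequality for an approximation-free controller of arbitrary order, and later a backstepping version [11]. When one of these conditions fails, it does not tell whether another controller would succeed.

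Exact answers are available in low order. A necessary condition for a first-order plant is discussed in [12]. Incremona, Rubagotti and Ferrara [13] maximize the domain of attraction of constrained sliding mode controllers of orders one and two. Recently, Dong, Guo and Berger [14] computed the least input that keeps a scalar second-order plant with bounded uncertainty in a constant box. In their example, the level certified for their feedback is about seven times this minimum. To the best of the author's knowledge, an exact threshold with a matching approximation-free feedback has not been given for arbitrary order, time-varying PPC and state-dependent uncertainty.

This paper supplies one for the class of Assumptions 1 and 2 below, where the uncertainty is bounded by $k\|x\|+\Delta$, the control coefficient is at least $\underline g$, and the PIC is $\bar u$. The contributions are as follows.

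1. The problem is feasible if
$$\underline g\bar u-\Delta>V(x^0)$$
and infeasible if the strict inequality is reversed (Theorem 1). The function $V$ is convex and does not depend on $\underline g$, $\bar u$ or $\Delta$. One static feedback serves any compact set of initial states satisfying the inequality. For $k>0$, the converse uses time-varying plants.
2. The threshold equals the value of a convex problem over one trajectory, except possibly when the state-dependent bound alone reaches that value along every optimal trajectory. Outside that case, the feedback law of [1], applied to a shifted error, is optimal (Theorem 2).
3. For $k=0$ the threshold has an explicit dual formula. For a nonincreasing PPC centred at zero, a closed formula determines it up to a constant factor, even among time-invariant plants (Theorem 3).
4. The condition of [1] implies the new one, once the hypotheses needed for its proof are added (Corollary 1).

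Several tools are borrowed. Cancelling part of the input by the disturbance is standard in differential games [15] and in sliding mode control [16]. The feedback follows extremal aiming [15] and its inf-convolution form [17], and peak-cost value functions appear in [18]. Blanchini [19] showed that measuring the parameter of a convex uncertain system gives no advantage for stabilization. Shifting the error and tracking a planned trajectory are used in [20] and [21]. The dual formula is an instance of moment duality [22].

Section II states the problem and Section III constructs the controllers. Section IV collects the lemmas used for the main results in Section V. Section VI works out examples, and Section VII concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

**Notations:** $\|\cdot\|$ is a fixed $p$-norm on $\mathbb R^n$, $1\le p\le\infty$, with dual norm $\|\cdot\|_*$, and $(s)_+=\max\{s,0\}$. A *trajectory* is a scalar function $z$ for which $\mathbf z=[z,\dot z,\dots,z^{(n-1)}]^T$ is locally Lipschitz. For $y\in\mathbb R^n$, let $Q_y(t)=\sum_{i=1}^n y_it^{i-1}/(i-1)!$. *Step functions* are right-continuous and piecewise constant, with finitely many jumps on bounded intervals. Suprema of measurable signals are essential suprema.

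Consider the system
$$\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=w(t,x)+g(t,x)u,\qquad x(0)=x^0,\tag{1}$$
written as $\dot x=Ax+b(w+gu)$. The functions $w$ and $g$ are unknown. The objective is that the solution exists and is bounded on $[0,\infty)$, with
$$|x_1(t)-c(t)|<\psi(t),\qquad |u(t)|<\bar u\qquad\text{for all }t\ge0.\tag{2}$$

**Assumption 1.** For constants $k,\Delta\ge0$ and $\underline g>0$,
$$|w(t,x)|\le k\|x\|+\Delta,\qquad g(t,x)\ge\underline g .$$
The time axis has a locally finite partition into intervals $[t_j,t_{j+1})$, on each of which $w$ and $g$ agree with functions continuous on $[t_j,t_{j+1}]\times\mathbb R^n$.

**Assumption 2.** The centre $c$ is $C^n$, and its derivatives of orders $0,\dots,n$ are bounded. The PPC $\psi$ is continuous and bounded, and $\inf\psi>0$.

Define the *net authority* and the set of admissible initial states by
$$M=\underline g\bar u-\Delta,\qquad \Omega=\{y:\ |y_1-c(0)|<\psi(0)\}.$$

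The plant of [1] is $\xi^{(n)}=f(\boldsymbol\xi)+g(\boldsymbol\xi)u+d$, with $k$-Lipschitz $f$, $|d|\le\bar d$, reference $\xi_d$, and $\psi=\psi_0e^{-\mu t}+\psi_\infty$. The proof in [1] also uses $f(0)=0$ and $|\xi_d^{(i)}|\le\bar\xi_d$ for $0\le i\le n$. With these, the plant fits (1) in two ways.

- **(A)** Take $x=\boldsymbol\xi$, $c=\xi_d$ and $\Delta=\bar d$. The reference must then be known in advance.
- **(B)** Take $x=\boldsymbol\xi-\boldsymbol\xi_d$, $c=0$ and $\Delta=\bar d+(kn^{1/p}+1)\bar\xi_d$. Only the current error is used, as in [1].

The converse results use the subclass $\mathcal L$ of plants
$$w=\theta(t)^Tx+d(t),\qquad g=\underline g,\tag{3}$$
where $\theta$ and $d$ are step functions with values in $\Theta=\{\theta:\|\theta\|_*\le k\}$ and $[-\Delta,\Delta]$, respectively.

For a given $x^0$, a *causal controller* is a map $(\theta,d)\mapsto u$, with $u$ measurable and $|u|\le\bar u$, such that $u$ on $[0,s)$ depends only on $(\theta,d)$ on $[0,s)$, for every $s$. Every deterministic feedback that respects the PIC and has a well-posed closed loop defines such a map. This includes dynamic and adaptive feedbacks, and those that measure $\theta$ and $d$.

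## III. CONTROLLER DESIGN

The design rests on an auxiliary linear problem in which $\underline g$, $\bar u$ and $\Delta$ do not appear. Let $\delta<\inf\psi$. A *$\delta$-plan from $(t,y)$* assigns an input $v_\theta\in L^\infty[t,\infty)$ to each step function $\theta:[t,\infty)\to\Theta$, subject to two conditions.

- **(C1)** If $\theta=\theta'$ on $[t,s)$, then $v_\theta=v_{\theta'}$ almost everywhere on $[t,s)$.
- **(C2)** The solution of
$$z_\theta^{(n)}=\theta^T\mathbf z_\theta+v_\theta,\qquad \mathbf z_\theta(t)=y,\tag{4}$$
satisfies $|z_\theta-c|\le\psi-\delta$ on $[t,\infty)$.

The *cost* of a plan is $\sup_\theta\sup|v_\theta|$. Let $V_\delta(t,y)$ be the infimum of the cost, with $\inf\emptyset=\infty$. The threshold is
$$V(y)=V_0(0,y).$$

A simpler quantity involves only one trajectory:
$$J(z)=\sup_{t}\big(|z^{(n)}|+k\|\mathbf z\|\big),\qquad W_\delta(y)=\inf\{J(z):\ \mathbf z(0)=y,\ |z-c|\le\psi-\delta\}.\tag{5}$$
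Write $W=W_0$. Each trajectory in (5) gives the plan $v_\theta=z^{(n)}-\theta^T\mathbf z$, whose cost is at most $J(z)$. Hence $V\le W$.

For the first controller, define
$$P=\Big(\int_0^\infty e^{-(A+I)s}bb^Te^{-(A+I)^Ts}\,ds\Big)^{-1},\qquad |\zeta|_P^2=\zeta^TP\zeta .$$
The integral converges because $A$ is nilpotent, and it is positive definite because $(A,b)$ is controllable. Its Lyapunov equation gives $P(A+I)+(A+I)^TP=Pbb^TP$, that is,
$$\zeta^TPA\zeta=-|\zeta|_P^2+\tfrac12(b^TP\zeta)^2.\tag{6}$$
For a design parameter $0<\varepsilon<\inf\psi$, let $y(t,x)$ be the minimizer in
$$E(t,x)=\min_y\Big\{V_\varepsilon(t,y)+\frac{|x-y|_P^2}{2\varepsilon^3}\Big\}.\tag{7}$$
The filtered error and the input are
$$r=b^TP\big(x-y(t,x)\big),\qquad u=-\frac{2\bar u}{\pi}\arctan\Big(\frac{r}{\varepsilon^7}\Big).\tag{8}$$
This law estimates neither $w$ nor $g$, and $\underline g$, $\Delta$ and $x^0$ do not enter its formula.

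The second controller applies the law of [1] to the deviation from a trajectory $z$ computed offline. For a constant $\eta>0$,
$$r=\Big(\frac{d}{dt}+1\Big)^{n-1}(x_1-z),\qquad u=-\frac{2\bar u}{\pi}\arctan\Big(\frac{\pi}{2\bar u}\tan\frac{\pi r}{2\eta}\Big).\tag{9}$$
Here $r$ is a fixed linear combination of the entries of $x-\mathbf z$.

## IV. PRELIMINARIES FOR THE STABILITY ANALYSIS

The first lemma lists the properties of the threshold. Let $Y=\sup(|c|+\psi)$.

**Lemma 1.** Let Assumption 2 hold and let $0\le\delta<\inf\psi$.

(i) For each $m\ge0$ there is $R(m)$, independent of $t$, $\delta$ and $\theta$, such that every solution of (4) with $|v_\theta|\le m$ and $|z_\theta|\le Y$ satisfies $\|\mathbf z_\theta\|\le R(m)$.

(ii) $V_\delta(t,\cdot)$ is convex and lower semicontinuous. The infima defining $V_\delta$ and $W_\delta$ are attained when finite.

(iii) If a $\delta$-plan from $(t,y)$ has cost at most $m$, then $V_\delta(s,\mathbf z_\theta(s))\le m$ for all $\theta$ and all $s\ge t$.

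(iv) There are $\varrho,C>0$, independent of $t$, such that $V_\delta(t,y)\le C$ whenever $\|y-\mathbf c(t)\|\le\varrho$.

(v) $V$ and $W$ are finite and continuous on $\Omega$. As $\delta\downarrow0$, $V_\delta(0,\cdot)\to V$ and $W_\delta\to W$, uniformly on compact subsets of $\Omega$.

*Proof.* (i) The embedding $W^{n,\infty}\subset C^{n-1}$ is compact on a unit interval. By Ehrling's lemma, for every $\lambda>0$ there is $C_\lambda$ such that, on every unit interval,
$$\sup\|\mathbf z\|\le\lambda\sup|z^{(n)}|+C_\lambda\sup|z|.\tag{10}$$
Insert $|z^{(n)}|\le k\|\mathbf z\|+m$ and choose $k\lambda\le1/2$. Then $R(m)=2\lambda m+2C_\lambda Y$ works.

(ii) A convex combination of plans is a plan, with $\delta$ and $y$ combined in the same way. Thus $V_\delta(t,y)$ is jointly convex in $(\delta,y)$. The same holds for $W_\delta(y)$.

The pairs $(y,(v_\theta)_\theta)$ with $\|y\|\le R(m)$ and $|v_\theta|\le m$ form a compact set in the product of the Euclidean and weak* topologies. By variation of constants, each $\mathbf z_\theta(s)$ is continuous on this set. Hence (C1) and (C2) are closed conditions, and the plans of cost at most $m$, paired with their initial points, form a compact set. Intersecting these sets as $m$ decreases gives attainment. Projecting them onto $y$ shows that sublevel sets are closed.

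For $W_\delta$, take a minimizing sequence. By (i) and the Arzelà–Ascoli theorem, along a subsequence $\mathbf z$ converges locally uniformly and $z^{(n)}$ converges weak*. Inequalities of the form $|z^{(n)}|\le m-k\|\mathbf z\|$ pass to the limit.

(iii) Restrict the plan to the step functions that agree with $\theta$ on $[t,s)$. By (C1), they all lead to the state $\mathbf z_\theta(s)$, and their inputs on $[s,\infty)$ form a plan from that state.

(iv), (v) Let $\chi_0$ be smooth, with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put
$$z(s)=c(s)+Q_{y-\mathbf c(t)}(s-t)\,\chi_0\big((s-t)/\tau\big).$$
With $\tau=1$ and $\|y-\mathbf c(t)\|$ small, this trajectory proves (iv).

With $t=0$ and $\tau$ small, it shows that $V_\delta(0,y)$ and $W_\delta(y)$ are finite on the open convex set
$$\{(\delta,y):\ \delta<\inf\psi,\ |y_1-c(0)|<\psi(0)-\delta\},$$
in which $\delta$ may be negative. A finite convex function on an open convex set is continuous. This proves (v). ∎

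The next lemma lets the uncertainty oppose an input without knowing its present value. For $h>0$ and a bounded signal $v$, let $\hat v$ be zero on $[0,h)$. On $[jh,(j+1)h)$, $j\ge1$, let it equal the mean of $v$ over $[(j-1)h,jh)$.

**Lemma 2.** If $|v^h|\le m$ for every $h$, and $\hat v^h$ is formed with step $h$, then $v^h-\hat v^h\to0$ weak* as $h\to0$.

*Proof.* For $t=jh+s$ with $j\ge1$ and $0\le s<h$,
$$\int_0^t(v^h-\hat v^h)=\Big(1-\frac sh\Big)\int_{(j-1)h}^{jh}v^h+\int_{jh}^{t}v^h .$$
The modulus is at most $mh$, and this bound also holds for $t<h$. The signals are uniformly bounded, and indicators of bounded intervals span a dense subspace of $L^1$. ∎

**Lemma 3.** Under Assumption 2, the minimizer in (7) exists and is unique. The function $E(t,\cdot)$ is convex, with gradient $\varepsilon^{-3}P(x-y(t,x))$. Both $E$ and the feedback (8) are continuous in $(t,x)$, and the feedback is Lipschitz in $x$, uniformly in $t$.

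The proof is in the Appendix.

The last lemma extends the filter estimates of [1] to nonzero initial values and sharpens them. For $a>0$, write $\Lambda(\nu)=(\nu+a)^{n-1}-\nu^{n-1}$, which is nondecreasing for $\nu\ge0$.

**Lemma 4.** Let $a>\mu\ge0$ and $\gamma_0,\gamma_\infty\ge0$. For a trajectory $q$, put
$$s_j=\Big(\frac d{dt}+a\Big)^jq,\qquad \rho_j(t)=(a-\mu)^j\gamma_0e^{-\mu t}+a^j\gamma_\infty .$$
Suppose that $|s_j(0)|\le\rho_j(0)$ for $j\le n-2$, and that $|s_{n-1}|\le\rho_{n-1}$ on $[0,T)$. Then, on $[0,T)$,
$$|q^{(i)}|\le(2a-\mu)^i\gamma_0e^{-\mu t}+(2a)^i\gamma_\infty\qquad(0\le i\le n-1),$$
$$|\dot s_{n-1}-q^{(n)}|\le(2a-\mu)\Lambda(a-\mu)\gamma_0+2a\Lambda(a)\gamma_\infty .$$

*Proof.* We have $\dot s_j=-as_j+s_{j+1}$ and $\dot\rho_j=-a\rho_j+\rho_{j+1}$. Comparison and downward induction give $|s_j|\le\rho_j$ for all $j\le n-1$. The first bound follows from $q^{(i)}=\sum_{j\le i}\binom ij(-a)^{i-j}s_j$. For the second, use
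$$\dot s_{n-1}-q^{(n)}=(n-1)a\,s_{n-1}-\sum_{j\le n-2}\binom nj(-a)^{n-j}s_j$$
and the identity $(n-1)a\nu^{n-1}+\sum_{j\le n-2}\binom nja^{n-j}\nu^j=(\nu+a)\Lambda(\nu)$, with $\nu=a-\mu$ and $\nu=a$. ∎

## V. STABILITY ANALYSIS

**Theorem 1.** Consider (1) under Assumptions 1 and 2.

(a) Let $X\subset\Omega$ be compact, and suppose that
$$\underline g\bar u-\Delta>\max_{x^0\in X}V(x^0).\tag{11}$$
Then there is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, every plant satisfying Assumption 1 and every $x^0\in X$, each maximal solution under (8) is global, is bounded, and satisfies (2).

(b) If $x^0\in\Omega$ and $\underline g\bar u-\Delta<V(x^0)$, then every causal controller violates $|x_1-c|\le\psi$ for some plant in $\mathcal L$.

*Proof of (a).* Choose $m$ and $L$ with $\max_XV<m<L<M$. By Lemma 1(v), $V_\varepsilon(0,x^0)\le m$ on $X$ for all small $\varepsilon\le1$. Below, $C$ denotes constants independent of $\varepsilon$, $t$, $x^0$ and the plant.

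By Lemma 3 and Assumption 1, solutions exist locally and satisfy (1) with a right derivative at every time. Along a maximal solution, put
$$\mathcal E(t)=E(t,x(t)),\qquad y=y(t,x(t)),\qquad \zeta=x(t)-y .$$
The function $\mathcal E$ is continuous and $\mathcal E(0)\le m$. Whenever $\mathcal E(t)\le L$, (7) and Lemma 1(i) give
$$V_\varepsilon(t,y)\le L,\qquad \|y\|\le R(L),\qquad |\zeta|_P\le\sqrt{2L}\,\varepsilon^{3/2}.\tag{12}$$
We show that the upper right Dini derivative $D^+\mathcal E(t)$ is negative whenever $\mathcal E(t)=L$. Fix such a time $t$.

First, $\zeta$ cannot be too small. Lemma 1(iii), applied to an optimal plan from $(0,x^0)$, gives a point $y^\circ$ with $V_\varepsilon(t,y^\circ)\le m$ and $\|y^\circ\|\le R(m)$. Thus $E(t,y^\circ)\le m$. Convexity of $E(t,\cdot)$ and (12) yield
$$L-m\le\varepsilon^{-3}\zeta^TP\big(x(t)-y^\circ\big)\le C\varepsilon^{-3}|\zeta|_P .$$
Hence
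$$|\zeta|_P^2\ge\varepsilon^6/C.\tag{13}$$

Next, choose a constant $\theta\in\Theta$ with $r\,\theta^Ty=k|r|\,\|y\|$. Let $z$ be the trajectory assigned to this $\theta$ by an optimal $\varepsilon$-plan from $(t,y)$. By Lemma 1(iii),
$$\mathcal E(t+h)\le V_\varepsilon(t,y)+\frac{|x(t+h)-\mathbf z(t+h)|_P^2}{2\varepsilon^3},$$
with equality at $h=0$. Moreover,
$$\mathbf z(t+h)=y+h\big(Ay+b(\theta^Ty+v_h)\big)+o(h),$$
where $v_h$ is the mean of $v_\theta$ on $[t,t+h]$, so that $|v_h|\le L$. Therefore
$$\varepsilon^3D^+\mathcal E(t)\le\zeta^TPA\zeta+r(w+gu)-k|r|\,\|y\|+L|r| .$$
Assumption 1 gives $rw\le|r|(k\|y\|+k\|\zeta\|+\Delta)$. Since $\frac2\pi\arctan s\ge1-1/s$ for $s>0$, (8) gives $rgu\le-\underline g\bar u(|r|-\varepsilon^7)$. With (6),
$$\varepsilon^3D^+\mathcal E(t)\le-|\zeta|_P^2+|r|\Big(\frac{|r|}2+k\|\zeta\|+L-M\Big)+\underline g\bar u\,\varepsilon^7 .$$
By (12), the bracket is at most $C\varepsilon^{3/2}+L-M$, which is negative for small $\varepsilon$. By (13), the other two terms have a negative sum for small $\varepsilon$. Thus $D^+\mathcal E(t)<0$.

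If $\mathcal E(t_1)>L$, then at the last time before $t_1$ at which $\mathcal E=L$ we would have $D^+\mathcal E\ge0$. Hence $\mathcal E\le L$ throughout. By (12), $x$ is bounded, so the solution is global. Since $V_\varepsilon(t,y)$ is finite, $|y_1-c(t)|\le\psi(t)-\varepsilon$. Consequently,
$$|x_1-c|\le\psi-\varepsilon+C\varepsilon^{3/2}<\psi$$
for small $\varepsilon$. Finally, $|u|<\bar u$ by (8).

*Proof of (b).* Suppose that a causal controller keeps $|x_1-c|\le\psi$ for all plants in $\mathcal L$. Put $\beta=\min\{\underline g,\Delta/\bar u\}$. For each $h>0$ and each $\theta$, apply the disturbance
$$d=-\beta\hat u+\Delta-\beta\bar u .$$
By causality, this defines $d$ and the input $u=u^h_\theta$ successively on the intervals $[jh,(j+1)h)$. The disturbance is a step function with $|d|\le\Delta$. Induction over the intervals shows that $\theta\mapsto u_\theta^h$ satisfies (C1). Thus
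$$v_\theta^h=\underline g\,u_\theta^h-\beta\hat u_\theta^h+\Delta-\beta\bar u$$
is a $0$-plan from $(0,x^0)$.

By compactness of the product topology, there is a subnet $h\to0$ along which every $u_\theta^h$ converges weak* to some $u_\theta$ with $|u_\theta|\le\bar u$. Conditions (C1) and (C2) are closed. By Lemma 2,
$$v_\theta=(\underline g-\beta)u_\theta+\Delta-\beta\bar u$$
is therefore a $0$-plan from $(0,x^0)$.

If $M<0$, then $\beta=\underline g$ and $v_\theta\equiv-M>0$. For $\theta=0$ the trajectory is unbounded, contradicting (C2). Hence $M\ge0$ and $\beta=\Delta/\bar u$. The plan then has cost at most $(\underline g-\beta)\bar u=M$, so $V(x^0)\le M$. ∎

**Remark 1.** The construction in (b) treats each $\theta$ separately. Suppose a controller succeeds only for the plants (3) with *constant* $\theta$. The same proof gives $M\ge0$ and, for each constant $\theta\in\Theta$, an input $|v|\le M$ that keeps the solution of (4) in the closed PPC. In formulation (A), these plants belong to the time-invariant class of [1].

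Evaluating (8) requires solving the convex problem (7). The next theorem shows when this can be avoided without loss.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $x^0\in\Omega$.

(a) If $k=0$, or if some minimizer $z^*$ for $W(x^0)$ satisfies $k\sup\|\mathbf z^*\|<W(x^0)$, then $V(x^0)=W(x^0)$.

(b) If $M>W(x^0)$, there are $\delta>0$ and a trajectory $z$ with $\mathbf z(0)=x^0$, $|z-c|\le\psi-\delta$ and $J(z)<M$. For any such pair, let
$$0<\eta<\delta,\qquad\big(2^n-2+kn^{1/p}2^{n-1}\big)\eta<M-J(z).\tag{14}$$
Then (9) meets the objective for every plant satisfying Assumption 1.

*Proof.* (a) For $k=0$, a plan is a single trajectory. Let $k>0$, omit the argument $x^0$, and suppose that $V<W$.

Combine the plan generated by $z^*$ and an optimal plan, with weights $1-\lambda$ and $\lambda$. The resulting plan has cost at most $m=(1-\lambda)W+\lambda V<W$. For small $\lambda>0$, we have $m>0$, and all its trajectories satisfy
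$$k\|\mathbf z_\theta\|\le(1-\lambda)k\sup\|\mathbf z^*\|+\lambda kR(V)\le m .$$
Thus $\kappa(y)=k\|y\|/m$ lies in $[0,1]$ along them.

For $h>0$, construct a step function $\theta$ interval by interval, writing $z^h=z_\theta$ and $v^h=v_\theta$. On $[jh,(j+1)h)$, choose a constant value in $\Theta$ such that
$$\theta^T\mathbf z^h(jh)=-\kappa\big(\mathbf z^h(jh)\big)\,\hat v^h(jh).$$
By (C1), the right side is already determined. Its modulus is at most $k\|\mathbf z^h(jh)\|$, so the choice is possible. The functions $\mathbf z^h$ are bounded and Lipschitz uniformly in $h$. Hence
$$(z^h)^{(n)}=v^h-\kappa(\mathbf z^h)\hat v^h+O(h).$$
Along a sequence $h\to0$, $\mathbf z^h\to\mathbf z$ locally uniformly and $v^h\to v$ weak*, with $|v|\le m$. Lemma 2 gives $z^{(n)}=(1-\kappa(\mathbf z))v$, so
$$|z^{(n)}|\le m-k\|\mathbf z\| .$$
Also $\mathbf z(0)=x^0$ and $|z-c|\le\psi$. Therefore $W\le J(z)\le m<W$, a contradiction.

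(b) The trajectory exists by Lemma 1(v), and $\mathbf z$ is bounded by Lemma 1(i). Put $q=x_1-z$, so that $\mathbf q(0)=0$. Consider a maximal solution in the region $|r|<\eta$. Lemma 4, with $a=1$, $\mu=\gamma_0=0$ and $\gamma_\infty=\eta$, gives
$$|q|\le\eta,\qquad\|\mathbf q\|\le n^{1/p}2^{n-1}\eta,\qquad|\dot r-q^{(n)}|\le(2^n-2)\eta .$$
Since $q^{(n)}=w+gu-z^{(n)}$, (14) implies that $|\dot r-gu|\le\underline g\bar u-\gamma$ almost everywhere, for some $\gamma>0$.

In (9), $u$ has the sign opposite to $r$, and $|u|\to\bar u$ as $|r|\to\eta$. So there is $\eta'\in(0,\eta)$ such that $r\dot r\le0$ almost everywhere on $\{|r|\ge\eta'\}$. Thus $|r|\le\eta'$, and the solution is bounded and global. Finally, $|x_1-c|\le\psi-\delta+\eta<\psi$ and $|u|<\bar u$. ∎

**Remark 2.** Apply (10) with $k\lambda\le1/2$. The hypothesis of (a) is seen to hold whenever $W(x^0)>2kC_\lambda Y$, so it covers all sufficiently demanding specifications.

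Let $V^{[0]}$ be the threshold for $k=0$. Applying (10) to its optimal trajectory gives, for every $\lambda>0$,
$$V^{[0]}\le V\le W\le(1+k\lambda)V^{[0]}+kC_\lambda Y .$$
By Remark 1, $M\ge V^{[0]}$ is necessary for time-invariant plants. Hence the threshold is asymptotically exact for the class of [1], in formulation (A), as $V^{[0]}\to\infty$ with $k$ and $Y$ fixed.

The threshold can also be expressed directly in terms of the data.

**Theorem 3.** Let Assumption 2 hold and let $y\in\Omega$.

(a) If $k=0$, then
$$V(y)=\sup\frac{(n-1)!\,\Big(\sum_j\alpha_j\big(Q_y(t_j)-c(t_j)\big)-\sum_j|\alpha_j|\psi(t_j)\Big)_+}{\int_0^\infty\Big|\sum_{j:\,t_j>s}\alpha_j(t_j-s)^{n-1}\Big|\,ds},\tag{15}$$
where the supremum is over all $l\ge1$, $0<t_1<\dots<t_l$ and $\alpha\in\mathbb R^l\setminus\{0\}$.

(b) Let $k\ge0$, let $c=0$, and let $\psi$ be nonincreasing. Define
$$B(y)=\sup_{t>0}\frac{n!\,\big(|Q_y(t)|-\psi(t)\big)_+}{t^n},\qquad N(y)=\max_{0\le\lambda\le k^{1/n}}\Big|\sum_{i=1}^n\lambda^{n+1-i}y_i\Big| .$$
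Then
$$\max\{B,N\}\le V\le W\le C\max\{B,N\},\tag{16}$$
where $C$ depends only on $n$, $k$ and $p$. For $k=0$, one may take $C=800^n$. The condition $M\ge\max\{B(x^0),N(x^0)\}$ is necessary already for the plants (3) with constant $\theta$.

*Proof.* (a) A trajectory with $\mathbf z(0)=y$ and $z^{(n)}=v$ is
$$z(t)=Q_y(t)+\frac1{(n-1)!}\int_0^t(t-s)^{n-1}v(s)\,ds .$$
By weak* compactness, some $|v|\le m$ satisfies the closed PPC at all times if and only if each finite set of times admits such a $v$. For fixed $t_1,\dots,t_l$, the attainable vectors $(z(t_j)-c(t_j))_j$ form a compact convex set. It meets the box $\prod_j[-\psi(t_j),\psi(t_j)]$ if and only if no vector $\alpha$ strictly separates the two sets. Minimizing $\sum_j\alpha_j(z(t_j)-c(t_j))$ over $|v|\le m$ shows that this means that every quotient in (15) is at most $m$.

(b) *Lower bound.* Suppose that, for every constant $\theta$, some $|v|\le m$ keeps the solution of (4) from $(0,y)$ in the closed PPC. For $\theta=0$, we have $|z-Q_y|\le mt^n/n!$, so $m\ge B(y)$.

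For $\theta=[\lambda^n,0,\dots,0]^T$ with $0<\lambda\le k^{1/n}$, the function $\ell=\sum_i\lambda^{n-i}z^{(i-1)}$ satisfies $\dot\ell=\lambda\ell+v$. It is bounded by Lemma 1(i), which forces $\lambda|\ell(0)|\le m$. Thus $m\ge N(y)$. This proves the first inequality in (16) and, by Remark 1, the last assertion.

*Upper bound.* For $k>0$, $N$ is a norm on $\mathbb R^n$. If $B=0$, then $Q_y$ is bounded and hence constant, and $z=Q_y$ has $J(z)=k\|y\|$. So assume $B>0$; note that $B$ is finite because $y\in\Omega$. Let $\tau>0$ solve $B\tau^n/n!=\psi(\tau)$. Then
$$|Q_y(t)|\le\psi(t)+\psi(\tau)(t/\tau)^n\qquad(t\ge0).\tag{17}$$
Define
$$\chi(s)=\sum_{j=0}^{n-1}\binom{2n-1}{j}s^j(1-s)^{2n-1-j}\quad(0\le s\le1),\qquad\chi(s)=0\quad(s>1).$$
Both $1-\chi$ at $0$ and $\chi$ at $1$ vanish to order $n$. Also, $\chi(s)$ is the probability of fewer than $n$ successes in $2n-1$ independent trials with success probability $s$. Hence $0\le\chi(s)\le1-s^n$ on $[0,1]$.

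For $0<\sigma\le\tau$, the function
$$z_\sigma(t)=Q_y(t)\,\chi(t/\sigma)\tag{18}$$
is a trajectory with $\mathbf z_\sigma(0)=y$. By (17) and monotonicity of $\psi$, on $[0,\sigma]$,
$$|z_\sigma(t)|\le\psi(t)\big(1+(t/\sigma)^n\big)\big(1-(t/\sigma)^n\big)\le\psi(t).$$
So $z_\sigma$ is admissible in (5).

We use two classical inequalities [23]. A polynomial of degree at most $\nu$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3+\sqrt8)^\nu\le6^\nu$ on $[-3,3]$ (Chebyshev). Its $j$th derivative is bounded by $\nu^{2j}/(2j-1)!!$ on $[-1,1]$ (Markov).

By (17), $|Q_y|\le2^{n+1}\psi(\tau)$ on $[\tau,2\tau]$. The first inequality gives $|Q_y|\le12^n\psi(\tau)$ on $[0,\tau]$. There $z_\tau$ is a polynomial of degree less than $3n$, so the second gives
$$|z_\tau^{(j)}|\le\frac{2^j(3n)^{2j}}{(2j-1)!!}\,\frac{12^nB\,\tau^{n-j}}{n!}\qquad(0\le j\le n).\tag{19}$$
For $j=n$, the right side equals
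$$\frac{48^n(3n)^{2n}}{(2n)!}B\le(108e^2)^nB\le800^nB .$$
This settles $k=0$. For $k>0$ and $\tau\le1$, (19) gives $J(z_\tau)\le CB$. For $k>0$ and $\tau>1$, take $\sigma=1$. Then (18) gives $J(z_1)\le C'\|y\|\le CN(y)$. ∎

**Remark 3.** The trajectory (18) stays a positive distance from the boundary of the PPC. It can therefore be used directly in (9). In the setting of Theorem 3(b), this gives a closed-form controller that works whenever $M>C\max\{B,N\}$.

It remains to compare with [1]. In formulation (B), the upper inequality on $\psi_0$ in [1, Theorem 1] can be rewritten as $M>S\big(\Lambda(2a-\mu),\Lambda(2a)\big)$, where $a>\mu$ and
$$S(\Lambda_0,\Lambda_\infty)=\big[(2a-\mu)\Lambda_0+\mu(a-\mu)^{n-1}\big]\psi_0+2a\Lambda_\infty\psi_\infty+kn^{1/p}\big[(2a-\mu)^{n-1}\psi_0+(2a)^{n-1}\psi_\infty\big].$$
The filter estimate in [1] is proved only for zero initial error, and some restriction on that error is needed (Example 3). The bound on $f$ in [1] also takes the estimate for the highest error derivative to be the largest, which holds when $2a-\mu\ge1$.

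**Corollary 1.** In formulation (B), let $\psi=\psi_0e^{-\mu t}+\psi_\infty$, $a>\mu$ and $2a-\mu\ge1$. Suppose that
$$\Big|\Big(\frac d{dt}+a\Big)^jx_1(0)\Big|<(a-\mu)^j\psi_0+a^j\psi_\infty\qquad(0\le j\le n-1).$$
Then
$$V(x^0)\le W(x^0)\le S\big(\Lambda(a-\mu),\Lambda(a)\big)\le S\big(\Lambda(2a-\mu),\Lambda(2a)\big).$$
Thus the condition of [1] implies (11) with $X=\{x^0\}$. For zero initial error, $V(0)=W(0)=0$, so $M>0$ suffices for every PPC satisfying Assumption 2.

*Proof.* Use Lemma 4 with $\gamma_0=\psi_0$ and $\gamma_\infty=\psi_\infty$. Let $z$ solve $(d/dt+a)^{n-1}z=\omega\rho_{n-1}$ with $\mathbf z(0)=x^0$, where the constant $\omega\in(-1,1)$ is fixed by $x^0$. The lemma gives $|z|\le\psi$. Adding its bounds and using $|\dot\rho_{n-1}|\le\mu(a-\mu)^{n-1}\psi_0$ gives $J(z)\le S(\Lambda(a-\mu),\Lambda(a))$. The last inequality follows from monotonicity of $\Lambda$. For $x^0=0$, take $z=0$. ∎

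## VI. EXAMPLES AND DISCUSSION

The values below are obtained analytically.

**Example 1 (the example of [1]).** In formulation (B), the data are $n=2$, $p=1$, $k=0.5$, $\underline g=2$, $\Delta=1.5$, $\psi=e^{-t}+0.01$ and $x^0=[0.6,\,-0.21]^T$. With the value $a=2$ used there, the condition of [1] is $\bar u>5.81$.

For a lower bound, take $\theta=[0.5,\,-0.5]^T$. The impulse response of (4) is $\frac23(e^{t/2}-e^{-t})\ge0$. Every solution with $|v|\le m$ therefore lies above the solution for $v=-m$, which is
$$z_m(t)=2m-\Big(\frac{4m}3-0.26\Big)e^{t/2}+\Big(0.34-\frac{2m}3\Big)e^{-t}.$$
The least $m$ with $z_m\le\psi$ makes the two curves tangent. It is the larger root of
$$(2m-0.01)^3=(2m-0.39)^2(2m+1.98),$$
namely $m_*=0.42054\ldots$, with tangency at $t_1=1.222\ldots$. Hence $V(x^0)\ge m_*$.

For an upper bound, follow $z=z_{m_*}$ on $[0,t_1]$. There $z>0$, $\dot z<0$ and $\ddot z<0$, so $|\ddot z|+k\|\mathbf z\|=m_*$. Continue with
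$$z=0.01+e^{-t_1}\big(1-\sin(t-t_1)\big)$$
until $t_1+\pi/2$, and with $z=0.01$ afterwards. This respects the closed PPC because $1-\sin s\le e^{-s}$ on $[0,\pi/2]$. After $t_1$,
$$|\ddot z|+k\|\mathbf z\|\le0.005+e^{-t_1}\frac{1+\sqrt2}2<0.37 .$$
Thus $V(x^0)=W(x^0)=m_*$, and the critical PIC is $(1.5+m_*)/2=0.9602\ldots$. The low-complexity law (9) succeeds with $\bar u=0.961$. With $\bar u=0.960$, no causal controller succeeds for all plants obeying these bounds.

**Example 2 (one trajectory is not always enough).** Let $n=2$, $k=1$, $p=\infty$, $c=0$, $\psi\equiv2$ and $x^0=[1,\,-1/2]^T$. Then $W(x^0)\ge\|x^0\|=1$.

On $[0,1]$, put $z^\circ=1-t/2$ and $v_\theta=-(1-\lambda)\theta^T\mathbf z^\circ$, so that $|v_\theta|\le1-\lambda$. Uniformly in $\theta$, the solution of (4) stays within $O(\lambda)$ of $\mathbf z^\circ$, which ends at $[1/2,\,-1/2]^T$. From that point, the trajectory $\frac12(1-t/2)_+^2$ has $J=3/4$. By continuity of $V$, for small $\lambda>0$ each branch can be continued with cost below $1-\lambda$. Hence $V(x^0)<W(x^0)$. The hypothesis of Theorem 2(a) cannot be dropped, and (8) covers cases that Theorem 2(b) does not.

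**Example 3 (the initial error matters).** Take $n=3$, $f=0$, $g=1$, $d=0$, $\xi_d=0$ and $x^0=[0,\,\ell,\,-2a\ell]^T$. The filtered error of [1] vanishes at $t=0$. The conditions of its Theorem 1, as stated in the cited version, thus hold for one sufficiently large $\bar u$ and all $\ell$. However, every admissible input gives
$$x_1\Big(\frac1{2a}\Big)\ge\frac{\ell}{4a}-\frac{\bar u}{48a^3},$$
which exceeds the PPC for large $\ell$. The function $B$ in Theorem 3 detects this obstruction.

## VII. CONCLUSION

For the class of Assumptions 1 and 2, compatibility of a PPC and a PIC is decided by comparing $\underline g\bar u-\Delta$ with the convex function $V$, apart from the case of equality. Above the threshold, a continuous static approximation-free feedback succeeds. Under the condition of Theorem 2(a), a low-complexity feedback does as well.

Some limitations remain. The general law (8) involves an infinite-dimensional convex problem, and both laws use high gain near the threshold. In formulation (B), exactness refers to the combined uncertainty bound and not to a particular reference. For $k>0$ and time-invariant nonlinearities only, the exact threshold is not determined here. It is obtained asymptotically in Remark 2, and up to a constant factor in Theorem 3(b).

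## APPENDIX: PROOF OF LEMMA 3

By Lemma 1, $V_\varepsilon(t,\cdot)$ is proper, convex and lower semicontinuous. The Moreau envelope of such a function has a unique minimizer and is convex and differentiable, with the stated gradient. Moreover, $x\mapsto x-y(t,x)$ is nonexpansive in $|\cdot|_P$ [24, Ch. 12]. It remains to prove continuity in $t$.

Fix $x$ and $\varepsilon$. Testing (7) with $y=\mathbf c(t)$ shows that $E(t,x)$ is bounded in $t$. Hence $V_\varepsilon(t,y(t,x))$ and $y(t,x)$ are bounded, and the trajectories of optimal plans from $(t,y(t,x))$ are uniformly bounded and Lipschitz. Let $s<s'$ lie in a bounded interval. Following one such trajectory from $(s,y(s,x))$ and using Lemma 1(iii) gives
$$E(s',x)\le E(s,x)+C(s'-s).$$

For the reverse estimate, let $y'=y(s',x)$, $\lambda\in(0,1)$ and $y_\lambda=(1-\lambda)y'+\lambda\mathbf c(s')$. By convexity and Lemma 1(iv),
$$V_\varepsilon(s',\cdot)\le V_\varepsilon(s',y')+C\lambda$$
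on the ball of radius $\lambda\varrho$ about $y_\lambda$. In particular, the first entry of $y_\lambda$ is within $\psi(s')-\varepsilon-\lambda\varrho$ of $c(s')$.

Start from $(s,y_\lambda)$ and use $v_\theta=0$ on $[s,s')$. Suppose that $s'-s$ is small enough, depending on $\lambda$. For every $\theta$, the solution then stays within $\lambda\varrho/2$ of $y_\lambda$. By uniform continuity of $c$ and $\psi$ on bounded intervals, it satisfies (C2) on $[s,s']$. Continue it by an optimal plan from its endpoint, which depends only on $\theta$ on $[s,s')$. The result is an $\varepsilon$-plan, so
$$V_\varepsilon(s,y_\lambda)\le V_\varepsilon(s',y')+C\lambda,\qquad E(s,x)\le E(s',x)+C'\lambda .$$
As $\lambda$ is arbitrary, $E(\cdot,x)$ is continuous.

The gradient of $E(t,\cdot)$ has a Lipschitz constant independent of $t$. Its entries are therefore limits of difference quotients, uniformly in $t$, and so are continuous in $t$. Joint continuity of $E$ and of $r=\varepsilon^3\,\partial E/\partial x_n$ follows. ∎
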